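\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Consistency for Autoregressions with Coefficients in an Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sancetta's consistency theorem for constrained and penalized least squares estimators of an infinite order autoregression. The bounds for both estimators, in both norms, follow from one inequality obtained from the normal equations. No empirical process theory or theory of kernel methods is needed, and two of the rates improve. Three clauses of the original statement are false as printed. We give a counterexample and prove a corrected version of each. All other clauses are proved at their original strength or better.

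\textbf{Key Words:} autoregression, consistency, ellipsoid, normal equations, ridge regression.
\end{abstract}

\section{Introduction}

Least squares theory for infinite order autoregressions usually lets the number of fitted lags grow slowly with the sample size. Berk (1974) is the classical reference. Goldenshluger and Zeevi (2001) obtain minimax bounds when the coefficients decay exponentially, and Liu et al.\ (2027) work under weak moment conditions. Sancetta (2017, Theorem 1) removes the restriction on the number of lags by confining the coefficients to an ellipsoid. His theorem covers a constrained and a penalized estimator, under the Euclidean norm and under the norm of the reproducing kernel Hilbert space (RKHS) defined by the ellipsoid.

The only earlier proof that we know of is the original one, which has ten lemmas and treats the two norms by different methods. For the Euclidean norm it establishes stochastic equicontinuity and invokes a rate theorem for M-estimators (van der Vaart and Wellner, 2000, Theorem 3.2.5). For the RKHS norm it introduces a penalized population estimator, which it controls through Theorems 5.9 and 5.17 of Steinwart and Christmann (2008) and the Woodbury identity.

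Here, we replace the sample covariances in the normal equations by their expectations, multiply by the estimation error, and split the remainder at a lag $m$. This gives one inequality, valid for every sample and every penalty. Taking $m\asymp n^{1/(2\lambda+1)}$ gives the Euclidean rate. Taking $m=0$ gives the order of the Lagrange multiplier and RKHS consistency. Taking $m$ equal to the number of lags gives the RKHS rate. The only probabilistic estimate is that a sample covariance has variance $O(1/n)$.

The original statement needs three corrections. Two of its clauses omit a hypothesis that their original proofs use, and we prove them under that hypothesis or a weaker one. A third asserts a logarithmic approximation rate that does not hold, and we replace it by the exact order. All comparisons are with the arXiv version of June 2017. We have not compared it with the text of the 2019 journal version.

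Section \ref{S_method} states the theorem and compares it with the original. Section \ref{S_examples} contains the counterexamples, and Section \ref{S_remarks} gives the sources of the ideas used. The proofs are in Section \ref{S_proofs}.

\section{Estimation Method\label{S_method}}

For a sequence $a=(a_k)_{k\geq1}$, write $X_t(a)=\sum_{k\geq1}a_kY_{t-k}$. The model is
\begin{equation}
Y_t=X_t(\varphi)+\varepsilon_t,\qquad t\in\mathbb{Z}.\label{EQ_model}
\end{equation}
Fix positive weights $\lambda_k\asymp k^{\lambda}$. The symbol $\lesssim$ denotes inequality up to a constant that depends only on the model, the weights and the radius $B$ below, and $\asymp$ denotes such an inequality in both directions. Let
\[
\langle a,b\rangle_{\cE}=\sum_{k\geq1}\lambda_k^2a_kb_k,\qquad
|a|_{\cE}^2=\langle a,a\rangle_{\cE},\qquad
\cE=\{a:|a|_{\cE}<\infty\}.
\]
We call $|\cdot|_{\cE}$ the RKHS norm and write $|\cdot|_2$ for the Euclidean norm. For $B>0$, put $\cE(B)=\{a:|a|_{\cE}\leq B\}$. Let $\cE_K$ consist of the sequences that vanish after lag $K$, and let $\cE_K(B)=\cE_K\cap\cE(B)$. The assumptions are those of Sancetta (2017).

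\begin{condition}\label{C_main}
We have $\lambda>1/2$ and $\varphi\in\cE$, and $A(z)=1-\sum_{k\geq1}\varphi_kz^k$ has no zero with $|z|\leq1$. The $\varepsilon_t$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and $\E\varepsilon_t^4<\infty$. The process $(Y_t)$ is the stationary solution of (\ref{EQ_model}).
\end{condition}

Since $\sum_k\lambda_k^{-2}<\infty$, every element of $\cE$ is absolutely summable. Define
\[
\gamma(k)=\E Y_tY_{t-k},\qquad
\langle a,b\rangle_{\gamma}=\sum_{k,l\geq1}a_kb_l\gamma(k-l),\qquad
|a|_{\gamma}^2=\langle a,a\rangle_{\gamma}.
\]
We need the following standard facts about the process.

\begin{lemma}\label{L_process}
Under Condition \ref{C_main}:
\begin{enumerate}
\item[(a)] $\gamma$ is absolutely summable, and $\gamma(k)=\sum_{l\geq1}\varphi_l\gamma(k-l)+\sigma^21_{\{k=0\}}$ for $k\geq0$;
\item[(b)] $|a|_{\gamma}\asymp|a|_2$ for $a\in\cE$;
\item[(c)] $D_{kl}:=n^{-1}\sum_{t=1}^nY_{t-k}Y_{t-l}-\gamma(k-l)$ satisfies $\E D_{kl}^2\lesssim1/n$, uniformly in $k,l\in\mathbb{Z}$.
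\end{enumerate}
\end{lemma}

\subsection{Estimation and Consistency}

Given observations $Y_{1-K},\dots,Y_n$, let $L_n(b)=n^{-1}\sum_{t=1}^n(Y_t-X_t(b))^2$. The constrained and penalized estimators are
\[
b_n=\arg\min_{b\in\cE_K(B)}L_n(b),\qquad
b_{n,\tau}=\arg\min_{b\in\cE_K}\left\{L_n(b)+\tau|b|_{\cE}^2\right\},\quad\tau\geq0.
\]
If there are several minimizers, we take the one of smallest RKHS norm. The penalty $\tau$ may always depend on the data.

Let $\varphi^K$ minimize $\E(Y_t-X_t(b))^2=\sigma^2+|\varphi-b|_{\gamma}^2$ over $b\in\cE_K$. Thus $\varphi^K$ is the orthogonal projection of $\varphi$ on $\cE_K$ for $\langle\cdot,\cdot\rangle_{\gamma}$. Let $\beta^K=(\varphi_1,\dots,\varphi_K,0,\dots)$ be the truncation of $\varphi$, and put
\[
T_K=|\varphi-\beta^K|_{\cE}=\Big(\sum_{k>K}\lambda_k^2\varphi_k^2\Big)^{1/2}.
\]

\begin{theorem}\label{T_main}
Let Condition \ref{C_main} hold and let $n,K\to\infty$.
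\begin{enumerate}
\item (Constrained Estimator) If $\varphi\in\cE(B)$, then
\[
|b_n-\varphi|_2=O_p\big(n^{-\lambda/(2\lambda+1)}+K^{-\lambda}\big).
\]
Moreover, $b_n=b_{n,\tau}$ for a random $\tau=\tau_{B,n}\geq0$. This multiplier is $O_p(n^{-1/2})$ if $|\varphi|_{\cE}<B$, and $O_p(n^{-\lambda/(2\lambda+1)}+K^{-\lambda})$ if $|\varphi|_{\cE}=B$.

\item (Penalized Estimator) If $\tau\to0$ and $\tau n^{1/2}\to\infty$ in probability, then $|b_{n,\tau}-\varphi|_{\cE}\to0$ in probability. In particular, $\Pr(|b_{n,\tau}|_{\cE}<B)\to1$ for every $B>|\varphi|_{\cE}$.

\item (Approximation Error) We have $|\varphi-\varphi^K|_{\cE}\asymp T_K\to0$. If $|\varphi_k|=O(k^{-\nu})$ with $\nu>(2\lambda+1)/2$, then $|\varphi-\varphi^K|_{\cE}=O(K^{(2\lambda+1-2\nu)/2})$.

\item (Estimation Error) If $K^{2\lambda+1}=o(n)$, then for any $\tau\geq0$,
\begin{equation}
|b_{n,\tau}-\varphi^K|_{\cE}=O_p\big(\tau K^{2\lambda}+n^{-1/2}K^{\lambda+1/2}\big).\label{EQ_rate}
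\end{equation}
In particular, if $n^{-1/2}=O(K^{-2\lambda})$ and $\tau=O_p(n^{-1/4}K^{-\lambda})$, then $|b_{n,\tau}-\varphi^K|_{\cE}=O_p(n^{-1/4}K^{\lambda})$.

\item (Difference Between Norms) Take $B>|\varphi|_{\cE}$, $K/n^2\to\infty$ and $\tau=\tau_{B,n}$. Then $\tau=O_p(n^{-1/2})$ and $|b_{n,\tau}-\varphi|_2\to0$ in probability. However, with probability tending to one, $\tau>0$ and $|b_{n,\tau}-\varphi|_{\cE}\geq B-|\varphi|_{\cE}$.
\end{enumerate}
\end{theorem}

The points are numbered as in Sancetta (2017). In Point 1, the original exponent is $\frac12(2\lambda-\epsilon)/(2\lambda-\epsilon+1)$ with $\epsilon>0$, and we obtain the better value $\epsilon=0$. The original states $\tau_{B,n}=O_p(n^{-1/2})$ for all $\varphi\in\cE(B)$, but its proof (Lemma 8 there) assumes $|\varphi|_{\cE}<B$. Example \ref{X_boundary} shows that this assumption cannot be dropped.

Point 2 is the original assertion, with the admissible radii made explicit.

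Point 3 contains the original polynomial rate. The original also claims the rate $(\ln K)^{-(1+\epsilon)}$, for some $\epsilon>0$, whenever $\varphi\in\cE$. Example \ref{X_log} disproves this. By Point 3, that rate holds exactly when it holds for $T_K$.

In Point 4, the original claims the rate $n^{-1/4}K^{\lambda}$ whenever $\tau+n^{-1/2}=O_p(K^{-2\lambda})$, but its proof sets $\tau\asymp n^{-1/4}K^{-\lambda}$. We cover that choice and every smaller one, including $\tau=0$, for which (\ref{EQ_rate}) is a faster rate. For larger penalties (\ref{EQ_rate}) still holds, but the printed rate can fail, as in Example \ref{X_penalty}.

Point 5 gives the original existence claim with an explicit range of $K$. The original argument asserts that the constraint binds when $K$ is large enough, and we supply a proof of this.

\section{Counterexamples\label{S_examples}}

In each example $\lambda_k=k$, the innovations are standard normal, and the $\varphi_k$ are nonnegative with sum less than one. Hence $A$ has no zero in the closed unit disc. The claims are verified in Section \ref{S_proofExamples} and play no part in the proof of Theorem \ref{T_main}.

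\begin{example}\label{X_log}
Let $\varphi_k=1/(jk)$ if $k=2^j$ for some $j\geq1$, and $\varphi_k=0$ otherwise. Then $\varphi\in\cE$ and $|\varphi-\varphi^K|_{\cE}\asymp(\ln K)^{-1/2}$.
\end{example}

Here $k^{3/2}\varphi_k$ is unbounded. The example therefore also contradicts the pointwise decay asserted in Lemma 1 of Sancetta (2017), on which several steps of the original proof rest.

\begin{example}\label{X_penalty}
Let $\varphi_k=3^{-k}$, $K\to\infty$ with $K=o(n^{1/12})$, and $\tau=K^{-2}$. Then $\tau+n^{-1/2}=O(K^{-2})$, but $|b_{n,\tau}-\varphi^K|_{\cE}$ is not $O_p(n^{-1/4}K)$.
\end{example}

\begin{example}\label{X_boundary}
Let $\varphi_k=3^{-k}$, $B=|\varphi|_{\cE}$ and $K=\lceil\ln\ln n\rceil$. Then no $\tau=O_p(n^{-1/2})$ satisfies $b_{n,\tau}=b_n$.
\end{example}

\section{Further Remarks\label{S_remarks}}

The separate ingredients of the proof are classical. Lemma \ref{L_process}(c) is the calculation behind Bartlett's formula (Brockwell and Davis, 1991, Section 7.3), and Berk (1974) applied entrywise bounds of this kind to long autoregressions. Lemma \ref{L_basic} below is a first order version of the basic inequality for least squares (van de Geer, 2000). Splitting coordinates into a head and a tail is the usual way to bound a linear form on a localized ellipsoid (e.g., Mendelson, 2002). Point 2 follows the pattern of convergence proofs for Tikhonov regularization (Engl et al., 1996). Point 3 is a weighted $\ell_2$ analogue of the inequality of Baxter (1962). The idea of deriving Point 5 from a binding constraint is Sancetta's.

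What shortens the proof is that the error in the normal equations is affine in $b$. One application of the Cauchy--Schwarz inequality bounds it for all $b$ at once. We can then insert the estimator itself, with a random penalty and any number of lags. The process enters only through Lemma \ref{L_process}, so Theorem \ref{T_main} extends to any stationary autoregression with $\varphi\in\cE$, $\lambda>1/2$ and $\sigma^2>0$ that has the three properties listed there.

\section{Proofs\label{S_proofs}}

\begin{proof}[Proof of Lemma \ref{L_process}]
Wiener's lemma states that if a power series has absolutely summable coefficients and no zero in the closed unit disc, then its reciprocal is a power series with absolutely summable coefficients (e.g., Rudin, 1987, Chapter 18). Writing $1/A(z)=\sum_{j\geq0}\psi_jz^j$, we thus have $Y_t=\sum_{j\geq0}\psi_j\varepsilon_{t-j}$ with $\sum_j|\psi_j|<\infty$. Hence $\gamma$ is absolutely summable, and multiplying (\ref{EQ_model}) by $Y_{t-k}$ and taking expectations gives (a).

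Part (b) follows from Parseval's identity, because $|A|$ is bounded above and away from zero on the unit circle and
\[
|a|_{\gamma}^2=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ka_ke^{ik\omega}\Big|^2|A(e^{i\omega})|^{-2}\,d\omega.
\]

For (c), put $\kappa=\E\varepsilon_t^4-3\sigma^4$ and $\psi_j=0$ for $j<0$. Expanding in the independent innovations,
\[
\mathrm{Cov}(Y_tY_{t-d},Y_{t+s}Y_{t+s-d})
=\gamma(s)^2+\gamma(s-d)\gamma(s+d)+\kappa\sum_j\psi_j\psi_{j-d}\psi_{j+s}\psi_{j+s-d}.
\]
With $d=l-k$, the sum over $s\in\mathbb{Z}$ of the absolute values bounds $n\E D_{kl}^2$. By Cauchy--Schwarz, this sum is at most $2\sum_s\gamma(s)^2+|\kappa|(\sum_j\psi_j^2)^2$ for every $d$.
\end{proof}

\subsection{Proof of Theorem \ref{T_main}}

By Lemma \ref{L_process}(a), for every $b\in\cE_K$ and $k\geq0$,
\begin{equation}
\frac1n\sum_{t=1}^n(Y_t-X_t(b))Y_{t-k}
=\sigma^21_{\{k=0\}}+\sum_{l\geq1}(\varphi_l-b_l)\gamma(k-l)+e_k(b),\label{EQ_score}
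\end{equation}
where $e_k(b)=D_{k0}-\sum_{l\geq1}b_lD_{kl}$. Put $W_k=(D_{k0}^2+\sum_{l\geq1}\lambda_l^{-2}D_{kl}^2)^{1/2}$. Cauchy--Schwarz and Lemma \ref{L_process}(c) give
\begin{equation}
|e_k(b)|\leq(1+|b|_{\cE})W_k,\qquad\E W_k^2\lesssim1/n.\label{EQ_noise}
\end{equation}
For an integer $m\geq0$, which may depend on $n$, Markov's inequality then gives
\begin{align*}
U_m&:=\Big(\sum_{1\leq k\leq m}W_k^2\Big)^{1/2}=O_p\big(n^{-1/2}m^{1/2}\big),\\
V_m&:=\Big(\sum_{m<k\leq K}\lambda_k^{-2}W_k^2\Big)^{1/2}=O_p\big(n^{-1/2}(m+1)^{1/2-\lambda}\big).
\end{align*}
Note that $U_0=V_K=0$.

\begin{lemma}\label{L_basic}
Let $\tau\geq0$, $b=b_{n,\tau}$, $a\in\cE_K$ and $h=b-a$. For every $m\geq0$,
\begin{equation}
|h|_{\gamma}^2+\tau\langle b,h\rangle_{\cE}
\leq\langle\varphi-a,h\rangle_{\gamma}+(1+|b|_{\cE})\big(U_m|h|_2+V_m|h|_{\cE}\big).\label{EQ_basic}
\end{equation}
The first term on the right vanishes if $a=\varphi^K$.
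\end{lemma}

\begin{proof}
The normal equations say that (\ref{EQ_score}) equals $\tau\lambda_k^2b_k$ for $1\leq k\leq K$. Multiply by $h_k$ and sum to obtain
\[
\tau\langle b,h\rangle_{\cE}=\langle\varphi-a-h,h\rangle_{\gamma}+\sum_{k=1}^Kh_ke_k(b).
\]
Use (\ref{EQ_noise}), and apply Cauchy--Schwarz separately to the terms with $k\leq m$ and $k>m$. The last claim holds because $\varphi^K$ is the projection of $\varphi$ on $\cE_K$.
\end{proof}

We shall also use two immediate consequences of $\lambda_k\asymp k^{\lambda}$:
\begin{equation}
|h|_{\cE}\lesssim K^{\lambda}|h|_2\quad(h\in\cE_K),\qquad
|\varphi-\beta^K|_2\lesssim K^{-\lambda}T_K.\label{EQ_weights}
\end{equation}

\subsubsection{Consistency Under the Euclidean Norm}

\paragraph{Point 1, the rate.}
The constrained problem is convex and finite dimensional, and zero is strictly feasible. So there is a Lagrange multiplier $\tau=\tau_{B,n}\geq0$ such that $b_n=b_{n,\tau}$, with $|b_n|_{\cE}=B$ whenever $\tau>0$. Therefore
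\begin{equation}
\tau\langle b_n,b_n-a\rangle_{\cE}\geq\tau B(B-|a|_{\cE})\geq0\qquad\text{for }a\in\cE_K(B).\label{EQ_sign}
\end{equation}
In (\ref{EQ_basic}) take $a=\beta^K\in\cE_K(B)$, so that $|h|_{\cE}\leq2B$. By (\ref{EQ_sign}), (\ref{EQ_weights}) and Lemma \ref{L_process}(b),
\[
|h|_2^2\lesssim(K^{-\lambda}+U_m)|h|_2+V_m,
\qquad\text{hence}\qquad
|h|_2\lesssim K^{-\lambda}+U_m+V_m^{1/2}.
\]
For $m=\lceil n^{1/(2\lambda+1)}\rceil$, both $U_m$ and $V_m^{1/2}$ are $O_p(n^{-\lambda/(2\lambda+1)})$. Adding $|\varphi-\beta^K|_2\lesssim K^{-\lambda}$ gives the rate.

\subsubsection{Consistency Under the RKHS Norm}

\paragraph{Point 3.}
The projection of $\varphi-\beta^K$ on $\cE_K$ is $\varphi^K-\beta^K$, so $|\varphi^K-\beta^K|_{\gamma}\leq|\varphi-\beta^K|_{\gamma}$. By (\ref{EQ_weights}) and Lemma \ref{L_process}(b),
\[
|\varphi^K-\beta^K|_{\cE}\lesssim K^{\lambda}|\varphi^K-\beta^K|_2\lesssim K^{\lambda}|\varphi-\beta^K|_2\lesssim T_K.
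\]
Hence $|\varphi-\varphi^K|_{\cE}^2=T_K^2+|\varphi^K-\beta^K|_{\cE}^2\asymp T_K^2$, which is the tail of a convergent series. If $|\varphi_k|=O(k^{-\nu})$, then $T_K^2=O(\sum_{k>K}k^{2\lambda-2\nu})=O(K^{2\lambda+1-2\nu})$.

\paragraph{Point 1, the multiplier.}
Suppose $|\varphi|_{\cE}<B$. By Point 3, $B-|\varphi^K|_{\cE}$ has a positive limit. For large $K$, (\ref{EQ_basic}) and (\ref{EQ_sign}) with $a=\varphi^K$ and $m=0$ give
\[
\tau B(B-|\varphi^K|_{\cE})\leq2B(1+B)V_0=O_p(n^{-1/2}).
\]
If $|\varphi|_{\cE}=B$, take $a=0$ instead. Then $\tau B^2\leq\langle\varphi-b_n,b_n\rangle_{\gamma}+B(1+B)V_0\lesssim|b_n-\varphi|_2+V_0$, and the Euclidean rate applies.

\paragraph{Point 2.}
We may work on the event $\tau>0$, whose probability tends to one. Let $h=b_{n,\tau}-\varphi^K$ and $H=(|h|_{\cE}^2+\tau^{-1}|h|_{\gamma}^2)^{1/2}$. Take $a=\varphi^K$ and $m=0$ in (\ref{EQ_basic}) and divide by $\tau$:
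\[
H^2\leq|\langle\varphi^K,h\rangle_{\cE}|+\tau^{-1}V_0(1+|\varphi^K|_{\cE}+H)H.
\]
Fix $J$. As $\beta^J$ has finitely many nonzero entries, there is a constant $C_J$ with $|\langle\beta^J,h\rangle_{\cE}|\leq C_J|h|_{\gamma}\leq C_J\tau^{1/2}H$. Writing $\varphi^K=\beta^J+(\varphi^K-\beta^J)$, we get
\[
H\leq C_J\tau^{1/2}+|\varphi^K-\beta^J|_{\cE}+\tau^{-1}V_0(1+|\varphi^K|_{\cE}+H).
\]
Now $\tau^{1/2}$ and $\tau^{-1}V_0$ are $o_p(1)$, and $|\varphi^K-\beta^J|_{\cE}\to T_J$ by Point 3. Moving the term in $H$ to the left gives $H\leq T_J+o_p(1)$. Since $J$ is arbitrary, $|h|_{\cE}\leq H=o_p(1)$. Together with Point 3, this proves Point 2.

\paragraph{Point 4.}
Take $a=\varphi^K$ and $m=K$ in (\ref{EQ_basic}). Since $\langle b,h\rangle_{\cE}\geq-|\varphi^K|_{\cE}|h|_{\cE}$ and $|\varphi^K|_{\cE}\lesssim1$,
\[
|h|_2^2\lesssim\tau|h|_{\cE}+(1+|h|_{\cE})U_K|h|_2.
\]
Applying the first bound in (\ref{EQ_weights}) twice,
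\[
|h|_{\cE}\lesssim K^{\lambda}|h|_2\lesssim\tau K^{2\lambda}+(1+|h|_{\cE})K^{\lambda}U_K.
\]
Here $K^{\lambda}U_K=O_p(n^{-1/2}K^{\lambda+1/2})=o_p(1)$, so moving the term in $|h|_{\cE}$ to the left proves (\ref{EQ_rate}). If $K^{2\lambda}=O(n^{1/2})$, then $K=o(n^{1/2})$ because $2\lambda>1$. Thus $K^{2\lambda+1}=o(n)$ and $n^{-1/2}K^{\lambda+1/2}=o(n^{-1/4}K^{\lambda})$, which gives the particular case.

\paragraph{Point 5.}
By Point 1, it suffices to show that $\Pr(\tau_{B,n}=0)\to0$, because $\tau_{B,n}>0$ forces $|b_n|_{\cE}=B$. Let $X$ be the $n\times K$ matrix with entries $Y_{t-k}$, and let $\Gamma_n=(\gamma(s-t))_{s,t=1}^n$. Each entry of $XX^T/K$ is a sample covariance over $K$ consecutive dates. By Lemma \ref{L_process}(c) with $K$ in place of $n$, the expected squared Frobenius norm of $XX^T/K-\Gamma_n$ is $O(n^2/K)=o(1)$. By Lemma \ref{L_process}(b), the eigenvalues of $\Gamma_n$ are bounded away from zero. Hence $X$ has rank $n$ with probability tending to one.

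If $X$ has rank $n$ and $\tau_{B,n}=0$, then all the residuals $Y_t-X_t(b_n)$ vanish. But (\ref{EQ_score}) with $k=0$, (\ref{EQ_noise}) and Point 1 give
\[
\frac1n\sum_{t=1}^n(Y_t-X_t(b_n))Y_t=\sigma^2+o_p(1).
\]
So the probability that all the residuals vanish tends to zero. This completes the proof of Theorem \ref{T_main}.\qed

\subsection{Proofs for the Counterexamples\label{S_proofExamples}}

\paragraph{Example \ref{X_log}.}
We have $\sum_k\varphi_k=\ln2<1$ and $T_K^2=\sum_{j>\log_2K}j^{-2}\asymp1/\ln K$. Apply Point 3.

\paragraph{Example \ref{X_penalty}.}
Write $b=b_{n,\tau}$ and $h=b-\varphi^K$, and suppose that $|h|_{\cE}=O_p(n^{-1/4}K)$. By Point 3, the first entry $b_1$ tends to $1/3$ in probability. On the other hand, the first normal equation, (\ref{EQ_score}) and the projection property of $\varphi^K$ give
\[
K^{-2}b_1=-\sum_{l\geq1}h_l\gamma(1-l)+e_1(b)=O_p(n^{-1/4}K).
\]
Hence $b_1=O_p(n^{-1/4}K^3)=o_p(1)$, a contradiction.

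\paragraph{Example \ref{X_boundary}.}
We show that $\varphi^K$ lies outside $\cE(B)$. Fix $1\leq k\leq K$. For $j\in\mathbb{Z}$, let $p_j$ be the coefficient of $Y_{-k}$ in the $L_2$ projection of $Y_{-j}$ on the span of $Y_{-1},\dots,Y_{-K}$. The $p_j$ are bounded by Lemma \ref{L_process}(b), and $p_j=1_{\{j=k\}}$ for $1\leq j\leq K$. Lemma \ref{L_process}(a) and the symmetry of $\gamma$ give
\[
p_j=\sum_{l\geq1}\varphi_lp_{j+l}\quad(j\leq0),\qquad
p_j=\sum_{l\geq1}\varphi_lp_{j-l}\quad(j>K).
\]
The $\varphi_l$ are positive and sum to $1/2$, so $\mu=\inf_jp_j$ satisfies $\mu\geq\min(0,\mu/2)$. Thus $\mu\geq0$, and
\[
\varphi_k^K=p_0\geq\varphi_k+\varphi_{K+1}p_{K+1}\geq\varphi_k+\varphi_{K+1}\varphi_{K+1-k}.
\]
Squaring gives $(\varphi_k^K)^2\geq\varphi_k^2+2\cdot9^{-(K+1)}$. Therefore, for large $K$,
\[
|\varphi^K|_{\cE}^2-B^2\geq2\cdot9^{-(K+1)}\sum_{k\leq K}k^2-\sum_{k>K}k^29^{-k}\geq9^{-K}.
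\]
As $|\varphi^K|_{\cE}$ is bounded, $|b_n-\varphi^K|_{\cE}\geq|\varphi^K|_{\cE}-B\gtrsim9^{-K}\gtrsim(\ln n)^{-\ln9}$. If $b_n=b_{n,\tau}$ with $\tau=O_p(n^{-1/2})$, then (\ref{EQ_rate}) would make the same distance $O_p(n^{-1/2}K^2)$, a contradiction.

\end{document}
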